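# The Complexity of Finding a Minimally Generalized Interval Graph Pattern with Repeated Variables

Claude

*Autonomous unpublished manuscript*

**SUMMARY** An interval graph pattern is an interval graph in which some simplicial vertices carry variables. A minimally generalized pattern explaining given interval graphs is known to be computable in polynomial time when no variable may be repeated. We determine how much repetition can be allowed. Consider the class of patterns whose $i$-th most frequent variable occurs at most $\mu_i$ times. If $\sum_i\mu_i=\infty$ and P $\neq$ NP, then a minimally generalized pattern of this class can be found in polynomial time exactly when $\mu=(2,\dots,2,1,1,\dots)$ with finitely many 2's. In particular, the problem is NP-hard for one-variable patterns and three graphs, although matching takes polynomial time for any fixed number of variables. We also classify matching for every $\mu$. For finite sums we classify minimal generalization too, except when exactly two variables are allowed and both may be repeated.

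**key words:** *interval graphs, PQ-trees, repeated variables, complexity dichotomy, inductive inference*

## 1. Introduction

An *interval graph* is the intersection graph of finitely many intervals of the real line. Such graphs describe overlap data, such as the fragments in a physical map of DNA. To express the structure shared by several of them, Yamasaki and Shoudai [14] introduced *interval graph patterns*. A pattern $p$ is an interval graph in which some simplicial vertices carry variables. Its language $L(p)$ consists of the graphs obtained by replacing each variable with an interval graph, the same one at all of its occurrences. A repeated variable thus says that one unknown piece appears in several places.

A pattern *explains* a finite set $S$ if $S\subseteq L(p)$. For a class $\mathcal P$ of patterns, the problem MINL($\mathcal P$) asks for a *minimally generalized* pattern: a member of $\mathcal P$ that explains $S$ and whose language is minimal among such members. In [14], matching is proved NP-complete in general. Both matching and MINL are solved there in polynomial time for *linear* patterns, in which no variable is repeated. This makes linear patterns learnable from positive data in polynomial time, and leaves the question of how much repetition is compatible with such learning.

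For strings, a good deal is. Angluin [3] solved MINL in polynomial time for one-variable patterns and left open the case of $k\ge2$ variables (see also [9]). Any fixed number of repeated variables can be handled when unrepeated variables are freely available [7], [11]. We show that interval graph patterns behave quite differently.

Let $\mu_1\ge\mu_2\ge\cdots$ be a sequence in $\{0,1,\dots,\infty\}$ with $\mu_1\geq 1$. Let $\mathcal P(\mu)$ be the class of patterns whose $i$-th most frequent variable occurs at most $\mu_i$ times, for all $i$. We write repeated entries as exponents and omit zeros. Then $(1^\infty)$ gives the linear patterns, $(\infty^k)$ the $k$-variable patterns, and $(\infty^k,1^\infty)$ the patterns with at most $k$ repeated variables. Our results are given in Table 1.

**Table 1** Complexity for $\mathcal P(\mu)$, with $\mu$ fixed.

| | $\mu$ | Matching | MINL |
|---|---|---|---|
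| (a) | $(2^k,1^\infty)$, $0\le k<\infty$ | polynomial | polynomial |
| (b) | any other $\mu$ with no zero entry | NP-complete | NP-hard for two graphs |
| (c) | finitely many nonzero entries, $\mu_1=\infty$ | polynomial | NP-hard for three graphs |
| (d) | finite sum, $\mu_2\le1$ | polynomial | polynomial |
| (e) | finite sum, $\mu_2\ge2$, $\mu_3\ge1$ | polynomial | NP-hard |
| (f) | finite sum, $\mu_2\ge2$, $\mu_3=0$ | polynomial | not settled here |

Rows (a)–(c) form a complete dichotomy for the sequences with infinite sum. The algorithms of [14] are the case $k=0$ of (a). Any fixed number of variables of a linear pattern may be doubled, but allowing one variable to be tripled causes NP-hardness. The algorithms for (a) also permit arbitrarily many doubled variables, provided that a parameter which we call the width is bounded.

Row (c) answers the analogue of Angluin's question negatively for every $k\ge1$, unless P = NP. It is NP-complete even to decide whether three graphs share a nontrivial one-variable pattern. For two graphs, MINL is polynomial when $k=1$ and NP-hard when $k\ge2$.

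The closest related work concerns terms with an associative and commutative operation, which here is disjoint union. For such terms, matching is polynomial in the linear case [4], NP-complete when every variable may occur twice [13], and W[1]-hard in the number of variables [1]. Amoth et al. [2] derived lower bounds for query learning from the fact that different unordered tree patterns can share many instances. The same ambiguity underlies our Lemma 7. Our Lemmas 6 and 9, which connect matching with MINL, adapt arguments given for strings by Fernau et al. [7].

Section 2 writes patterns as terms. Section 3 classifies matching, using linear algebra and matchings in general graphs. Section 4 treats MINL. Section 5 draws the consequences for inductive inference.

## 2. Interval Graph Patterns and Their Terms

All graphs are finite and nonempty. A vertex is *simplicial* if its neighbors form a clique.

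**Definition 1** ([14]): A *pattern* is an interval graph with an independent set of simplicial vertices, called *occurrences*, each labeled with a *variable*. Its *size* is its number of vertices, including occurrences. A *substitution* $\theta$ assigns a pattern $x\theta$ to each variable $x$. The *instance* $p\theta$ is obtained by replacing every occurrence $h$ of $x$ with a new copy of $x\theta$, joined completely to the neighbors of $h$. A pattern without variables is *ground*. The set of ground instances of $p$, up to isomorphism, is $L(p)$, and $p$ *matches* the members of $L(p)$.

A variable is *simple* if it occurs once, and *repeated* if it occurs more often. The pattern consisting of a single occurrence is *trivial*. We write $p[x/q]$ for the instance that replaces only $x$, by $q$. Throughout, $n$ is the total size of the input.

We write the PQ-tree patterns of [14] as terms.

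**Definition 2:** A *forest* is a nonempty multiset of variables and trees, written as a sum. A *tree* has the form $a$, $f(P)$ or $Q(P_1,\dots,P_r)$, where $P,P_1,\dots,P_r$ are forests. Its *root symbol* is $a$, $f$ or $Q$, respectively.

Here $a$ stands for one vertex, $+$ for disjoint union, and $f$ for adding a vertex adjacent to all others. The nodes of a PQ-tree pattern are translated as follows.

- A leaf with label $\ell\ge1$ becomes $f^{\ell-1}(a)$, and a variable $x$ with label $\ell$ becomes $f^\ell(x)$.
- A P-node with label $\ell$ becomes $f^\ell$ applied to the sum of its children.
- A Q-node with $m$ children, whose label contains the pair $(1,m)$ exactly $\ell$ times, becomes $f^\ell(Q(P_1,\dots,P_r))$. The *Q-symbol* $Q$ records the other pairs of the label and the positions of the children that are leaves with label 0. The $P_i$ are the remaining children, in order.

We use only the Q-symbols that arise from interval graphs, and keep just one from each pair of mirror images. A symbol equal to its mirror image is *symmetric*. In that case we identify $Q(P_1,\dots,P_r)$ with $Q(P_r,\dots,P_1)$. In this notation, the basic facts on PQ-trees read as follows.

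**Theorem 1** ([10], [14, Sect. 2]): Patterns and forests can be converted into each other in polynomial time. Two interval graphs are isomorphic if and only if their forests are equal, and this is decidable in polynomial time. The forest of $p\theta$ is obtained from that of $p$ by replacing every summand $x$ with the summands of $x\theta$.

From now on we identify patterns with forests. The *sites* of a pattern are the whole forest and all the forests that occur as arguments. Its *nodes* are its sites and trees, regarded as positions. If $p\theta=u$, then every node of $p$ has an *image* in $u$. This map is injective and preserves parents and root symbols.

We need a supply of nonsymmetric symbols. Take a path $v_1\cdots v_r$ with $r\ge3$, attach one pendant vertex to each $v_i$, and subdivide the edge $v_1v_2$ exactly $j\ge1$ times. The maximal cliques of this caterpillar are its edges, and their consecutive ordering is unique up to reversal. It therefore defines a Q-symbol whose $r$ arguments are the pendant vertices. The subdivision makes the symbol nonsymmetric. We write it as $\langle P_1,\dots,P_r\rangle_j$ and omit $j$ when $j=1$.

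The ground trees $\langle a,a,a\rangle_j$ with $j\ge2$ are called *marks*. Distinct marks have distinct root symbols. Marks with different names are always chosen distinct.

The next lemma is the usual argument with fresh constants.

**Lemma 1:** Let $p^*$ be obtained from $p$ by replacing its variables with distinct marks whose root symbols occur in neither $p$ nor $q$. The following are equivalent: (1) $L(p)\subseteq L(q)$; (2) $q$ matches $p^*$; (3) $p$ is an instance of $q$.

*Proof.* Clearly (3) implies (1) and (1) implies (2). Suppose that $q\tau=p^*$. Let $\rho$ replace every occurrence of the chosen marks with the corresponding variable. It commutes with sums and with all symbols of $p$ and $q$. Hence $p=\rho(q\tau)=q\theta$, where $x\theta=\rho(x\tau)$. □

Let $\nu(p)$ be the triple consisting of the size of $p$, minus its number of occurrences, and minus its number of variables. A *renaming* maps variables injectively to variables.

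**Lemma 2:** If $p=q\theta$, then $\nu(p)\ge\nu(q)$ lexicographically. Moreover, the following are equivalent: $\nu(p)=\nu(q)$; $\theta$ is a renaming on the variables of $q$; $L(p)=L(q)$.

*Proof.* The size grows unless every $x\theta$ is $a$ or a variable. In that case the number of occurrences drops unless every $x\theta$ is a variable. Then the number of variables drops unless $\theta$ is injective. A renaming preserves the language. Finally, if $L(p)=L(q)$, then $q$ is an instance of $p$ by Lemma 1, so $\nu(p)=\nu(q)$. □

We call $q\theta$ a *proper* instance of $q$ if $\theta$ is not a renaming. By these lemmas, a member of $\mathcal P$ explaining $S$ is minimally generalized exactly when none of its proper instances in $\mathcal P$ explains $S$.

## 3. Interval Graph Pattern Matching

The matching problem asks whether a pattern $p$ matches an interval graph $u$. It belongs to NP, since one can guess the substitution and apply Theorem 1. We begin with the hard cases. The second is known for general terms [13].

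**Lemma 3:** Matching is NP-complete for $\mathcal P(3,1^\infty)$ and for $\mathcal P(2^\infty)$.

*Proof.* We reduce from 3-DIMENSIONAL MATCHING, which is NP-complete [8]. Given $T\subseteq\{1,\dots,m\}^3$, it asks for $m$ triples in $T$ that differ pairwise in every coordinate. We may assume $|T|>m$. Take marks $c_1,\dots,c_m$ and put
$$W=\sum_{(i,j,l)\in T}\langle c_i,c_j,c_l\rangle,\qquad C=c_1+\dots+c_m .$$

Let $t_{j,i}$ be the triple with $c_i$ in position $j$ and new simple variables in the other two positions. Consider
$$\Big\langle x+\sum_i t_{1,i},\ x+\sum_i t_{2,i},\ x+\sum_i t_{3,i}\Big\rangle\quad\text{and}\quad\langle W,W,W\rangle .$$
If $\theta$ is a match, then $W-x\theta$ consists of $m$ triples which show every $c_i$ in every position. They form a solution. Conversely, a solution gives a match in which $x$ receives the unused triples.

For the second class, consider
$$\Big\langle z+\sum_i\langle c_i,x_i,y_i\rangle,\ \sum_i x_i,\ \sum_i y_i\Big\rangle\quad\text{and}\quad\langle W,C,C\rangle .$$
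The last two arguments say that the values of the $x_i$, and those of the $y_i$, are permutations of the marks. The first says that the resulting triples belong to $T$. □

A variable can receive any submultiset of a site, so even one variable may have exponentially many possible values. The following algorithm guesses the values of a few sites instead.

**Lemma 4:** Matching for patterns with at most $k$ variables, $k\ge1$, is solvable in $n^{O(k)}$ time.

*Proof.* Write each site of $p$ as
$$P=\sum_x c_x(P)\,x+t_1+\dots+t_m,$$
where the $t_j$ are trees, and let $c(P)=(c_x(P))_x$. Order the sites so that each comes after all the sites inside it. Call $P$ *basic* if $c(P)$ is not in the rational span of the vectors of earlier sites. At most $k$ sites are basic.

For every basic site $P$, guess a site $U_P$ of $u$. We then compute, in the chosen order, a ground forest $\mathrm{val}(P)$ and a multiset $R(P)$ for every site. When $P$ is reached, the values of the arguments of each $t_j$ are known, and they determine a ground tree $\mathrm{val}(t_j)$.

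- If $P$ is basic, set $\mathrm{val}(P)=U_P$ and $R(P)=U_P-\sum_j\mathrm{val}(t_j)$.
- Otherwise write $c(P)=\sum_B\lambda_Bc(B)$ over the earlier basic sites $B$. Set $R(P)=\sum_B\lambda_BR(B)$ and $\mathrm{val}(P)=R(P)+\sum_j\mathrm{val}(t_j)$.

Abandon the guess as soon as some $R(P)$ has a multiplicity that is not a nonnegative integer, or some $\mathrm{val}(P)$ equals no site of $u$. Abandon it also if $\mathrm{val}(p)\ne u$. Otherwise, accept if there are nonempty multisets $x\theta$ such that
$$\sum_x c_x(P)\,x\theta=R(P)\quad\text{for all sites }P. \tag{1}$$

If $p\theta=u$, then induction shows that the guess $U_P=P\theta$ yields $\mathrm{val}(P)=P\theta$ for all $P$, and $\theta$ solves (1). Conversely, every solution of (1) satisfies $P\theta=\mathrm{val}(P)$ by induction, and so $p\theta=u$.

To solve (1), guess for each variable one tree of $u$ that its value contains. The system then splits into independent systems, one for each distinct tree $e$ occurring in $u$. The unknowns of this system are the multiplicities of $e$ in the values of the variables. They lie in $\{0,\dots,n\}$, so we can try them all. □

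Next we allow any number of simple variables.

**Definition 3:** A node of $p$ is *closed* if no variable occurs both inside and outside it. The *home* of a repeated variable is the lowest closed node containing it. The *width* of $p$ is the largest number of repeated variables with a common home. Let $\mathcal D_k$ be the class of patterns of width at most $k$ in which no variable occurs more than twice.

Clearly $\mathcal P(2^k,1^\infty)\subseteq\mathcal D_k$. The pattern $\sum_i f(f(x_i)+f(x_i+y_i))$ shows that a member of $\mathcal D_1$ can have arbitrarily many repeated variables.

**Lemma 5:** Matching for $\mathcal D_k$ is solvable in $n^{O(k+1)}$ time.

*Proof.* Working upwards, we decide whether $N$ matches $N'$ for every closed node $N$ of $p$ and every node $N'$ of $u$ of the same kind. The root is closed, so this suffices.

Fix $N$ and $N'$, and let $X$ be the set of repeated variables with home $N$. The *spine* consists of $N$ and the paths from $N$ to the sites that have a member of $X$ as a summand. No spine node other than $N$ is closed. So any other repeated variable inside $N$ has its home off the spine. It follows that every variable summand of a spine site is simple or lies in $X$. It also follows that every child of a spine node is on the spine or closed. For the closed children, the answers are already known.

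Guess the images of the at most $2k$ sites that have a summand in $X$. Taking ancestors determines the image $\varphi$ of the whole spine. Discard the guess unless $\varphi$ is well defined and injective, sends $N$ to $N'$, and preserves root symbols.

For each spine tree, check that its arguments can be aligned with those of its image, in order or, for a symmetric symbol, in reverse order. A spine argument must be aligned with its image under $\varphi$. Every other argument must match the site with which it is aligned.

The spine sites are treated together, by means of a multigraph $\Gamma$. For each spine site $P$, the multigraph has two kinds of vertices:

- the *requests* of $P$, which are its simple variable summands and its tree summands off the spine;
- the *free trees* of $\varphi(P)$, which are its summands other than the images of spine trees.

Join each request of $P$ to the free trees of $\varphi(P)$ that it matches. For each $x\in X$, let $P$ and $P'$ be the sites of its two occurrences, possibly equal. Add an edge labeled $x$ between any two distinct vertices that are equal as trees, one free in $\varphi(P)$ and the other in $\varphi(P')$.

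We claim that, once the checks on the spine trees are passed, $\varphi$ comes from a match if and only if $\Gamma$ has a matching that

(i) covers all requests,

(ii) covers all free trees of $\varphi(P)$ whenever $P$ has no simple variable summand, and

(iii) contains an edge labeled $x$ for every $x\in X$.

Given a match $\theta$, pair each tree request with its image, and each simple variable with one tree of its value. For $x\in X$, pair off the two copies of $x\theta$. This gives the required matching.

Conversely, given such a matching, let $x\theta$ contain one copy of the corresponding tree for each chosen edge labeled $x$. It is nonempty by (iii). Give each simple variable its partner. Give the uncovered free trees of $\varphi(P)$ to one simple variable summand of $P$, which exists by (ii). The closed children share no variables with anything else, so their own matches can be combined with these values. Induction up the spine gives $N\theta=N'$.

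To ensure (iii), guess one edge for each label, with pairwise distinct ends, and delete these ends. It remains to find a matching that covers a prescribed set of vertices. Weight each edge by its number of prescribed ends and compute a maximum weight matching, which takes polynomial time in general graphs [6]. There are $n^{O(k)}$ guesses in all. □

**Theorem 2:** Fix $\mu$. Matching for $\mathcal P(\mu)$ is solvable in polynomial time if $\mu$ has finitely many nonzero entries, or if $\mu=(2^k,1^\infty)$ with $k<\infty$. In all other cases it is NP-complete.

*Proof.* The algorithms are those of Lemmas 4 and 5. In the other cases no entry is zero, and either $\mu_1\ge3$ or all entries equal 2. Lemma 3 then applies. □

## 4. Minimally Generalized Interval Graph Patterns

We call MINL($\mathcal P$) NP-hard if an NP-complete problem can be solved in polynomial time with one call to it. All our classes contain the trivial pattern. Up to renaming, only finitely many patterns match a given graph, so a minimally generalized pattern exists for every nonempty $S$.

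**Lemma 6:** Matching for $\mathcal P$ reduces in polynomial time to one call of MINL($\mathcal P$) on at most two graphs.

*Proof.* Given $p\in\mathcal P$ and $u$, form $p^*$ with marks whose root symbols occur in neither $p$ nor $u$. Let $q$ be a minimally generalized pattern explaining $\{p^*,u\}$. Since $q$ matches $u$, it contains none of these symbols. Hence $p$ is an instance of $q$ by Lemma 1.

If $p$ matches $u$, then $p$ explains both graphs, and minimality gives $L(p)=L(q)$. Conversely, $L(p)=L(q)$ implies that $p$ matches $u$. By Lemma 2 it suffices to compare $\nu(p)$ and $\nu(q)$. □

The next two lemmas give hardness where matching is easy. We use two observations.

(O1) If a forest has two instances that are trees with different root symbols, then it is a variable. Indeed, it has just one summand, and this cannot be a tree.

(O2) If $P\theta$ is a mark and $\theta$ sends every variable of $P$ to a mark, then $P$ is a variable or a mark. Indeed, no mark properly contains a mark.

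**Lemma 7:** Suppose that $\mu$ has exactly $k<\infty$ nonzero entries and that $\mu_1=\infty$. It is NP-complete to decide whether a nontrivial pattern in $\mathcal P(\mu)$ explains three given interval graphs. Hence MINL($\mathcal P(\mu)$) is NP-hard for three graphs.

*Proof.* Membership in NP is clear. Colbourn [5] proved it NP-complete to decide whether the edges of a tripartite graph, with parts $V_1,V_2,V_3$, can be partitioned into triangles. We may assume that every two parts are joined by some edge.

Take marks $c_1,c_2,c_3$ and $d_{j,i}$ for $2\le j\le k$ and $1\le i\le3$. A *word* is a tuple with one position for each vertex of the tripartite graph. Let $\{i,j,l\}=\{1,2,3\}$. The word of an edge $v_jv_l$, where $v_j\in V_j$ and $v_l\in V_l$, has $c_j$ at position $v_j$, $c_l$ at position $v_l$, and $c_i$ elsewhere. Let $W_i$ be the sum of the words of all edges between $V_j$ and $V_l$. The three graphs are
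$$u_i=\langle c_i,\ d_{2,i},\dots,d_{k,i},\ W_i,\ a\rangle\qquad(i=1,2,3).$$

The word of a triangle $v_1v_2v_3$ has $c_j$ at position $v_j$ for $j=1,2,3$, and the variable $x$ elsewhere. Substituting $c_i$ for $x$ turns it into the word of the edge opposite $v_i$. Given a partition into triangles, let $W$ be the sum of their words. Then $\langle x,y_2,\dots,y_k,W,a\rangle$ lies in $\mathcal P(\mu)$ and explains the three graphs.

Conversely, let a nontrivial pattern in $\mathcal P(\mu)$ explain them. It is a tuple of the same length. By (O1), its first $k$ arguments are variables $x,y_2,\dots,y_k$. They are distinct because their values differ, so the pattern has no further variables. Let $W$ be its next argument. No $d_{j,i}$ occurs in $W_i$, so $W$ contains no $y_j$. Thus
$$W[x/c_i]=W_i\qquad(i=1,2,3). \tag{2}$$

Since $c_i$ is not a summand of $W_i$, every summand $\omega$ of $W$ is a word. By (O2), its entries belong to $\{x,c_1,c_2,c_3\}$. For $j\ne i$, the mark $c_j$ has the same positions in $\omega$ as in the edge word $\omega[x/c_i]$. Therefore $\omega$ contains each $c_j$ exactly once, at some $v_j\in V_j$, and $v_1v_2v_3$ is a triangle. By (2), these triangles use every edge exactly once.

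Finally, a minimally generalized pattern is trivial if and only if no nontrivial member of the class explains the graphs. □

**Lemma 8:** Suppose that $\mu$ has exactly $k$ nonzero entries, where $3\le k<\infty$, and that $\mu_2\ge2$. Then MINL($\mathcal P(\mu)$) is NP-hard.

*Proof.* We reduce from satisfiability of formulas whose clauses have two or three literals on distinct propositions. By adding clauses on new propositions, we may assume that both lengths occur. Take a mark $e_v$ for each proposition $v$, and marks $\alpha_i,\beta_i,d_{4,i},\dots,d_{k,i}$ for each clause $C_i$. For a literal $\lambda\in C_i$, put
$$t_{i,\lambda}=\langle\alpha_i+E_1,\ \alpha_i+\beta_i+E_2,\ \beta_i+E_3\rangle .$$
Here the $E_j$ consist of marks $e_v$. The multiplicities of $e_v$ in $(E_1,E_2,E_3)$ are $(1,0,0)$ if $\lambda=v$, $(0,0,1)$ if $\lambda=\neg v$, and $(1,1,1)$ otherwise. The set $S$ consists of the graphs
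$$u_i=\Big\langle\sum_{\lambda\in C_i}t_{i,\lambda},\ a,\ a,\ d_{4,i},\dots,d_{k,i}\Big\rangle .$$

Suppose that there is a satisfying assignment. Let $A$ and $B$ be the sums, possibly empty, of the marks of the true and the false propositions. Consider
$$p=\big\langle z+\langle x+A,\ x+y,\ y+B\rangle,\ a,\ a,\ z_4,\dots,z_k\big\rangle\in\mathcal P(\mu).$$
To match $u_i$, choose a true literal $\lambda\in C_i$, on the proposition $v$. Give $x$ the value $\alpha_i+B$ and $y$ the value $\beta_i+A$, omitting $e_v$ from both. The inner triple becomes $t_{i,\lambda}$, and $z$ takes the other triples. So $p$ explains $S$.

Now let $q$ be any minimally generalized pattern for $S$, whether or not the formula is satisfiable. It is nontrivial, since $\langle z,a,a,z_4,\dots,z_k\rangle$ explains $S$. By (O1), its last $k-3$ arguments are distinct variables $z_4,\dots,z_k$. Its second and third arguments are $a$, since a variable in either place could be replaced with $a$.

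The first argument of $q$ has instances with two summands and with three. It is therefore $z$, or $z+z'$ with $z'\neq z$, or $z+t$ for a tree $t$. Neither $z$ nor $z'$ is among $z_4,\dots,z_k$. If the formula is satisfiable, the first two forms are excluded because $p$ would be a proper instance of $q$.

Conversely, suppose that the first argument is $z+t$. In each $u_i$, the tree $t=\langle P_1,P_2,P_3\rangle$ becomes some $t_{i,\lambda_i}$. The values of $z,z_4,\dots,z_k$ do not occur properly inside that triple. Hence $t$ has at most two variables, say $x$ and $y$. Let $\xi,\eta\in\mathbb N^3$ be their multiplicities as summands of $(P_1,P_2,P_3)$.

The root symbol of a tree summand of $P_j$ belongs to a mark and occurs in every $u_i$. So this summand becomes the same mark $e_v$ in all of them. Let $\gamma_v\in\mathbb N^3$ count these summands for $v$.

The marks $\alpha_i$ and $\beta_i$ must come from variables. Thus $(1,1,0)$ and $(0,1,1)$ are nonnegative integer combinations of $\xi$ and $\eta$. A vector with positive first coordinate cannot contribute to the latter, and one with positive third coordinate cannot contribute to the former. Hence $\{\xi,\eta\}=\{(1,1,0),(0,1,1)\}$.

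Set $v$ true exactly when $\gamma_v=(1,0,0)$. If $v$ is the proposition of $\lambda_i$, then the multiplicity vector of $e_v$ in $t_{i,\lambda_i}$ has middle coordinate zero. Neither variable contributes to it, so it equals $\gamma_v$. Thus every $\lambda_i$ is true.

The form of $q$ therefore decides satisfiability. □

We turn to algorithms. A class is *closed under splitting* if it contains all linear patterns, and contains $p$ whenever it contains a pattern obtained from $p$ by identifying variables. For such a class we use the following procedure. Its first step is essentially the refinement procedure of [14].

**Algorithm MINL-Merge**

Fix $u\in S$ and start with the trivial pattern $p$.

(1) As long as possible, replace $p$ with a pattern $p[x/s]$ that explains $S$. Here $x$ is a variable of $p$, and $s$ is $a$, $f(x_1)$, $x_1+x_2$ or $Q(x_1,\dots,x_r)$, with new variables $x_i$ and a symbol $Q$ of $u$.

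(2) As long as possible, identify two variables of $p$ so that the result lies in $\mathcal P$ and explains $S$.

Output $p$.

**Lemma 9:** Let $\mathcal P$ be closed under splitting. Suppose that membership in $\mathcal P$ and matching for $\mathcal P$ are decidable in polynomial time. Then MINL-Merge solves MINL($\mathcal P$) in polynomial time.

*Proof.* Each replacement in (1) increases twice the size minus the number of occurrences, and this quantity is at most $2n$. Each replacement in (2) reduces the number of variables. Each round tests polynomially many candidates. So the running time is polynomial.

Let $p_0$ be the pattern after (1) and let $p$ be the output. Suppose that $p\theta\in\mathcal P$ explains $S$. If some $x\theta$ is not a variable, then it is an instance of one of the four forms in (1). Apply that form at one occurrence in $p_0$ that corresponds to $x$. The result has $p\theta$ as an instance and so explains $S$, contrary to the termination of (1).

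Thus $\theta$ maps variables to variables. Suppose that it identifies two of them. Identifying only these two gives a pattern that explains $S$, and that lies in $\mathcal P$ by closure under splitting. This contradicts the termination of (2). Hence $\theta$ is a renaming. □

**Theorem 3:** For every fixed $k\ge0$, both MINL($\mathcal D_k$) and MINL($\mathcal P(2^k,1^\infty)$) are solvable in polynomial time.

*Proof.* By Lemmas 5 and 9, it suffices to check closure under splitting. This is clear for $\mathcal P(2^k,1^\infty)$.

Let $q\in\mathcal D_k$ arise from $p$ by identifying variables. No variable occurs more than twice in $p$, and distinct repeated variables of $p$ remain distinct in $q$. Every node closed in $q$ is closed in $p$. So the variables with home $N$ in $p$ have a common home in $q$, namely the lowest node at or above $N$ that is closed in $q$. Hence $p\in\mathcal D_k$. □

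When the number of variables is bounded, the intermediate patterns of MINL-Merge may leave the class. Row (d) therefore needs another method.

**Lemma 10:** If $c=\sum_i\mu_i$ is finite and $\mu_2\le1$, then MINL($\mathcal P(\mu)$) is solvable in polynomial time.

*Proof.* Call a pattern *admissible* if it lies in $\mathcal P(\mu)$ and explains $S$. Call it *plain* if no site has two different variables as summands. By Lemmas 1 and 4, admissibility and the instance relation on $\mathcal P(\mu)$ are decidable in polynomial time.

*First stage.* Start with the trivial pattern $p$. Replace $p$ with a plain admissible proper instance as long as one exists. By Lemma 2 there are polynomially many rounds. We show how to carry out a round.

Fix $u\in S$. First try $p[y/t]$ and $p[y/y+t]$ for all variables $y$ of $p$ and trees $t$ of $u$. Suppose that none is admissible, but that $q=p\theta$ is a plain admissible proper instance. Then no $y\theta$ has a ground summand. Call a site of $q$ *old* if it comes from a site of $p$. An old site has the same ground summands in $q$ as in $p$.

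Let $z$ be a variable of $q$ that is not a summand of any old site. Suppose that, for some ground tree $t$, we can delete one copy of $t$ beside each occurrence of $z$. These deletions take place inside trees of the forests $y\theta$. The result is more general than $q$, and is again a plain admissible proper instance of $p$. We may therefore assume that no such deletion is possible.

Let $q\tau=u$. At most $c$ sites of $q$ have a variable summand. Guess their images, together with the variable $z$ and its multiplicity $c_z(P)$ in each such site $P$. The trees above these images are exactly the images of the nonground trees of $q$. Let $W_P$ consist of the other summands of the image of $P$. Then
$$W_P=c_z(P)\,z\tau+A_P ,$$
where $A_P$ is the multiset of ground summands of $P$. We recover $z\tau$ as follows.

- If $z$ is a summand of an old site $P$, guess $P$ and the corresponding site of $p$. This gives $A_P$, and hence $z\tau$.
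- Otherwise no deletion is possible for $z$. So each tree $e$ has multiplicity $\min_P\lfloor W_P(e)/c_z(P)\rfloor$ in $z\tau$, where $P$ ranges over the sites with summand $z$.

Now $q$ is obtained from $u$ by replacing $c_z(P)\,z\tau$ with $c_z(P)\,z$ in every $W_P$. Thus $q$ belongs to a computable list of $n^{O(c)}$ candidates, and we test them all.

*Second stage.* Let $p$ be the result of the first stage. We claim that every admissible instance $q=p\theta$ replaces each variable with a sum of variables.

At most one variable of $q$ is repeated. So a site of $q$ with two different variable summands has a simple one. In each such site, keep one simple variable and delete the other variable summands. The result $q'$ is plain and more general than $q$, and hence admissible.

If $y$ is repeated in $p$, then $y\theta$ contains at most one variable. Since $p$ is plain, the deletions therefore affect only forests $y\theta$ with $y$ simple in $p$. Hence $q'=p\theta'$, where $\theta'$ arises from $\theta$ by the same deletions. By the first stage, $\theta'$ is a renaming. This proves the claim.

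Up to renaming, there are only constantly many such instances in $\mathcal P(\mu)$. Among the admissible ones, output one with minimal language. □

**Theorem 4:** Fix $\mu$.

(1) Suppose that $\sum_i\mu_i=\infty$. Then MINL($\mathcal P(\mu)$) is solvable in polynomial time if $\mu=(2^k,1^\infty)$ for some $0\le k<\infty$. Otherwise it is NP-hard, even for sets of at most three graphs.

(2) Suppose that $\sum_i\mu_i<\infty$. Then MINL($\mathcal P(\mu)$) is solvable in polynomial time if $\mu_2\le1$, and NP-hard if $\mu_2\ge2$ and $\mu_3\ge1$.

*Proof.* The algorithm in (1) is Theorem 3. For any other $\mu$ without a zero entry, apply Theorem 2 and Lemma 6. If $\mu$ has a zero entry and infinite sum, then $\mu_1=\infty$ and Lemma 7 applies. Part (2) follows from Lemmas 10 and 8. □

For $k$-variable patterns we can also say exactly how many graphs cause the hardness.

**Theorem 5:** Fix $k\ge1$. For sets of two graphs, MINL($\mathcal P(\infty^k)$) is solvable in polynomial time if $k=1$ and NP-hard if $k\ge2$. For sets of three graphs it is NP-hard for every $k$.

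*Proof.* The last statement is Lemma 7.

Let $k=1$ and $S=\{u,v\}$ with $u\ne v$. Suppose that $p$ is minimally generalized, with $p[x/H]=u$ and $p[x/H']=v$. The largest common submultiset $D$ of $H$ and $H'$ has at most one tree. Otherwise $p[x/x+t]$ would explain $S$ for any $t\in D$.

A lowest site of $p$ with summand $x$ has the form $cx+A$, where $A$ is ground or empty. Its images $U$ and $V$ satisfy $U-V=c(H-H')$. Thus $U,V,c,D$ determine $(H,H')$, and we obtain a list of $O(n^4)$ candidate pairs.

For a candidate pair, define *agreement* between nodes of $u$ and $v$ recursively. Two trees agree if they have the same root symbol and their arguments agree in order, or in reverse order for a symmetric symbol. Two sites agree if, for some $c\ge0$, we can remove $cH$ from the first and $cH'$ from the second and pair off the remaining trees into agreeing pairs.

This relation is computed upwards by bipartite matching. By induction, $u$ and $v$ agree if and only if some $p$ satisfies $p[x/H]=u$ and $p[x/H']=v$. The computation produces such a $p$.

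Among the successful candidates, choose one with $H$ of least size, and output its pattern $p$. Suppose that $p$ is not minimally generalized. Then some proper instance $p[x/w]$ is, where $w$ is nontrivial and contains the variable. A pair $(J,J')$ for this instance is a successful candidate. Counting the vertices of $u$ shows that $H$ has the same size as $w[x/J]$. So $J$ is smaller than $H$, a contradiction.

Now let $k\ge2$, and let $T$ be as in Lemma 3. Use words with the positions $\{1,2,3\}\times\{1,\dots,m\}$, and regard $\tau\in T$ as the set $\{(1,\tau_1),(2,\tau_2),(3,\tau_3)\}$. For a set $B$ of positions, let $w_B$ have the mark $c_1$ on $B$ and the mark $c_2$ elsewhere. Put $W=\sum_{\tau\in T}w_\tau$ and $V_j=\sum_iw_{\{(j,i)\}}$. With further marks $d$ and $d_{j,i}$, let
$$u_1=\langle c_1,\ W,\ W,\ W,\ d_{3,1},\dots,d_{k,1}\rangle,$$
$$u_2=\langle c_2,\ d+V_1,\ d+V_2,\ d+V_3,\ d_{3,2},\dots,d_{k,2}\rangle .$$

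Let $M\subseteq T$ be a solution. For $\tau\in M$, let $\omega_{j,\tau}$ have $c_1$ at $(j,\tau_j)$, the variable $x$ at the other two positions of $\tau$, and $c_2$ elsewhere. Put $P_j=y+\sum_{\tau\in M}\omega_{j,\tau}$. Then $\langle x,P_1,P_2,P_3,z_3,\dots,z_k\rangle$ explains both graphs. The variable $y$ takes the unused words in $u_1$, and takes $d$ in $u_2$.

Conversely, by (O1) a nontrivial $k$-variable pattern explaining both graphs has the form $\langle x,P_1,P_2,P_3,z_3,\dots,z_k\rangle$, with $k-1$ distinct variables displayed. The root symbol of $d$ does not occur in $u_1$. So every $P_j$ has the one remaining variable $y$ as a summand, exactly once. The $V_j$ are disjoint, so $y$ has the value $d$ in $u_2$.

The other summands of $P_j$ are $m$ words, whose entries lie in $\{x,c_1,c_2\}$ by (O2). The word that becomes $w_{\{(j,i)\}}$ in $u_2$ has the constant $c_1$ at $(j,i)$. In $u_1$ it therefore becomes some $w_\tau$ with $\tau_j=i$. Hence the $m$ summands of $W$ outside the value of $y$ form a solution. □

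## 5. Conclusions and Future Work

Call $\mathcal P$ *polynomial time inductively inferable from positive data* if some learner with hypotheses in $\mathcal P$ has the following properties [3], [12]. It identifies every $L(p)$, $p\in\mathcal P$, in the limit from any enumeration. It updates its hypothesis in time polynomial in the data seen. Its hypothesis always explains these data, and is changed only when it fails on a new graph.

For our classes, this is equivalent to solving MINL($\mathcal P$) in polynomial time. An algorithm for MINL gives one for matching by Lemma 6. Since only finitely many languages contain a given graph, the theorems of [3], [12] then give a learner. Conversely, such a learner must output a minimally generalized pattern on every sample. If a smaller language of the class contained the sample, we could continue with an enumeration of that language, and the learner would never correct its hypothesis.

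Consequently, if P $\ne$ NP and $\sum_i\mu_i=\infty$, then $\mathcal P(\mu)$ is inferable in this sense exactly when $\mu=(2^k,1^\infty)$ with $k$ finite. Every class $\mathcal D_k$ is also inferable. The negative results do not cover learners that use other hypotheses, or that may abandon a hypothesis which still explains the data.

We have not settled MINL for $\mu=(r,s)$ with $2\le s\le r<\infty$, which is row (f) of Table 1. It also remains to find the weakest restriction on the placement of doubled variables that permits polynomial time matching.
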